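# Polylogarithmic memory suffices for incremental data compression in parabolic and Navier–Stokes data assimilation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Singler and He studied gradient descent with a forward solution compressed by incremental proper orthogonal decomposition (iPOD). For convex objectives they showed that it keeps its convergence rate down to an error floor, but they did not bound the number of stored modes. We prove such a bound for linear parabolic and two-dimensional Navier–Stokes constraints with time-analytic forcing, discretized by $n$ backward Euler steps. With explicit truncation thresholds, the method has no error floor and reaches accuracy $\varepsilon$ at the rate guaranteed for exact gradients. It stores $O(\log n\,\log(n/\varepsilon))$ modes, uniformly in the spatial mesh. Convexity is not needed when accuracy is measured by the gradient norm. The main tool is a discrete time-analyticity estimate for the nonlinear scheme. For the heat equation we prove a matching lower bound, valid for all thresholds, when $\exp(-n^{1/8})\le\varepsilon\le n^{-a}$ with $a>0$ fixed.

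## 1 Introduction

In optimization with a time-dependent PDE constraint, the adjoint equation reads the forward solution in reverse order. With $m$ spatial unknowns and $n$ time steps, keeping that solution takes $mn$ numbers, which is often too many.

Checkpointing needs only $O(\log n)$ stored states, at the price of $O(\log n)$ forward sweeps per gradient [2]. Low-rank compression avoids the repeated sweeps. It has been carried out by the incremental singular value decomposition [3, 4], by randomized sketching with an adaptively increased rank [5], and by dynamical low-rank approximation [6, 7]. The saving then depends on how large the rank turns out to be.

Our starting point is the analysis of the iPOD gradient method by Li, Singler and He [1]. They bound the compression error, then the gradient error, and finally the optimization error. Their convergence theorem [1, Theorem 11] concerns a convex objective $J$ with descent constant $L$ and a step size $\kappa<1/L$. If the gradient errors are at most $\epsilon$, and $\epsilon$ stays below a fixed fraction of every gradient norm, then until termination

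$$
J(x_k)-J(x^\star)\le\frac{|x_0-x^\star|^2}{2\kappa k}+|x_0-x^\star|\,\epsilon+\frac{\kappa\epsilon^2}{2(1-\kappa L)}.\tag{1}
$$

This does not exclude that all $n$ modes are needed to meet the hypothesis; in [1] the saving is observed numerically. For the Navier–Stokes equations (NSE), convexity and the descent constant are assumed.

We strengthen this result for the linear parabolic and NSE assimilation problems considered in [1], assuming that the forcing is analytic in time. Our main result is Theorem 7.

- It bounds the rank a priori by $O(\log n\,\log(n/\varepsilon))$, with one forward and one backward sweep per iteration and no mesh dependence.
- It replaces (1) by a bound that tends to zero, with no condition relating errors to gradient norms.
- It covers the nonconvex NSE objective. Solvability and Lipschitz continuity of the gradient along the iteration are proved.

Theorem 8 shows that the rank bound is sharp.

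Several ingredients have precedents. The iPOD error bounds of [8, 1] add up the individual truncations. Zhang [9] obtains $\sqrt n$ growth in the operator norm, and Staykov [10] gives related a posteriori formulas. Himpe, Leibner and Rave [11] bound both the error and the rank of a hierarchical POD; our Theorem 1 adapts their idea to the two truncations of iPOD. The treatment of summable gradient errors is classical [18, 19].

Singular value decay is known for linear evolution problems [12, 13, 14]. For the continuous NSE, time analyticity is classical [15], and Dong and Zhang [16] prove it by induction on weighted derivatives. Our main step is a discrete counterpart of such an induction, which we combine with geometric time blocks as in [17]. To our knowledge, the resulting decay estimate for the fully discrete NSE and the two-sided memory bound for the optimization method are new.

Sections 2 and 3 describe iPOD and the gradient method. Section 4 contains the analysis, and Section 5 concludes. Two proofs are deferred to the appendices.

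## 2 Preliminaries

### 2.1 POD and the Hilbert–Schmidt norm

Let $X$ be a finite-dimensional Hilbert space. A data matrix $U=[c_1,\dots,c_n]:\mathbb R^n\to X$ has singular values $\sigma_1(U)\ge\sigma_2(U)\ge\cdots$, and $\|U\|_{\rm HS}^2=\sum_j\|c_j\|_X^2=\sum_i\sigma_i(U)^2$. We use Weyl's inequality in the form

$$
|\sigma_i(U)-\sigma_i(Y)|\le\|U-Y\|_{\rm HS}.\tag{2}
$$

Singular values do not increase if columns are deleted or if the matrix is multiplied by an orthogonal projector.

### 2.2 Incremental POD

We work in exact arithmetic and describe iPOD through the matrix that it represents.

**Algorithm 1 (iPOD).** Set $\widetilde U^1=[c_1]$. For $j=2,\dots,n$, let $\ell$ be the rank of $\widetilde U^{j-1}$, let $\Pi$ be the orthogonal projector onto its range, and put $p_j=\|c_j-\Pi c_j\|_X$.

1. *p-truncation.* If $p_j<\mathtt{tol}_p$, set $\widetilde U^j=[\widetilde U^{j-1},\Pi c_j]$.
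2. *SV-truncation.* Otherwise let $s_j=\sigma_{\ell+1}([\widetilde U^{j-1},c_j])$. If $s_j<\mathtt{tol}_{sv}$, obtain $\widetilde U^j$ by deleting this singular triplet from $[\widetilde U^{j-1},c_j]$.
3. *Exact update.* In the remaining case, set $\widetilde U^j=[\widetilde U^{j-1},c_j]$.

The output is $\widetilde U=\widetilde U^n$. Only singular factors are stored, and the rank never decreases. A final rank $\ell$ therefore means a peak storage of $O((m+n)(\ell+1))$ numbers, where $m=\dim X$. The implementation in [1] omits the p-test for the last column, which affects none of our arguments.

## 3 iPOD data compression for the data assimilation problem

Let $V_h$ be a finite-dimensional space with two Hilbert norms: the $H$-norm $|\cdot|$, with inner product $(\cdot,\cdot)$, and the $V$-norm $\|\cdot\|$. Put $\|g\|_{V'}=\sup_{\|v\|\le1}(g,v)$. Adjoints and gradients refer to $(\cdot,\cdot)$. Let $n\ge2$, $\tau=T/n$, $t_j=j\tau$, $f^j=f(t_j)$ and $\Delta v^j=v^j-v^{j-1}$. For $\gamma>0$ we minimize

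$$
J(x)=\frac\tau2\sum_{j=1}^n\|\hat u^j-\mathcal C^ju^j\|_{\mathscr H}^2+\frac\gamma2|x|^2
$$

subject to

$$
\frac{\Delta u^j}{\tau}+Au^j+B(u^j,u^j)=f^j\quad(1\le j\le n),\qquad u^0=x.\tag{3}
$$

Here $A$ is linear, $B$ is bilinear, and $\mathscr H$ is a Hilbert space. We write $b(u,v,w)=(B(u,v),w)$ and assume the following.

**(A1)** $|v|\le C_P\|v\|$, $\ |(Av,w)|\le c_a\|v\|\|w\|$, and $(Av,v)\ge\|v\|^2-\beta|v|^2$ with $\beta\ge0$.

**(A2)** $b(u,v,v)=0$. There is a seminorm with $|v|_4^2\le|v|\,\|v\|$ such that
$$|b(u,v,w)|\le c_b|u|_4\big(|v|_4\|w\|+\|v\|\,|w|_4\big).$$

**(A3)** $\|\partial_t^kf(t)\|_{V'}\le c_f\,k!\,\omega^k$ for all $k\ge0$ and $t\in[0,T]$.

**(A4)** The $\mathcal C^j$ are linear, $\|\mathcal C^jv\|_{\mathscr H}\le|v|$, and $\tau\sum_j\|\hat u^j\|_{\mathscr H}^2\le c_o^2$.

By *the data* we mean $C_P,c_a,\beta,c_b,c_f,\omega,c_o,T,\gamma$. A constant depending only on the data is independent of $V_h$ and $\tau$.

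Linear parabolic problems, including nonsymmetric and interface problems, have $B=0$. We then take $c_b=0$ and $|\cdot|_4=0$.

For the NSE on a bounded domain $\Omega\subset\mathbb R^2$, let $V_h\subset H_0^1(\Omega)^2$ be the discretely divergence-free space. Take $|v|=\|v\|_{L^2}$, $\|v\|^2=\nu\|\nabla v\|_{L^2}^2$ and

$$
b(u,v,w)=\tfrac12(u\cdot\nabla v,w)-\tfrac12(u\cdot\nabla w,v).
$$

This equals the convective form used in [1] when $\operatorname{div}u=0$. Ladyzhenskaya's inequality $\|v\|_{L^4}^2\le c_L\|v\|_{L^2}\|\nabla v\|_{L^2}$ gives (A2) with $|v|_4^2=\sqrt\nu\,\|v\|_{L^4}^2/c_L$ and $c_b=c_L/(2\nu)$.

The observations need no smoothness. Some condition on $f$ is necessary for a rank bound, since every sequence solves (3) for a suitable forcing.

Put $B'(q)v=B(q,v)+B(v,q)$. For a sequence $q=(q^j)_{j=1}^n$, let $z=z(q)$ solve

$$
\frac{z^j-z^{j+1}}\tau+A^*z^j+B'(q^j)^*z^j=\mathcal C^{j*}(\hat u^j-\mathcal C^jq^j),\qquad z^{n+1}=0.\tag{4}
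$$

Wherever (3) has a unique solution and its linearization is invertible, summation by parts gives the usual formula $\nabla J(x)=\gamma x-z^1(u)$.

As in [1], we compress $U=\sqrt\tau\,[u^1,\dots,u^n]$. The space $X$ is $V_h$ with the $H$-norm if $B=0$, and with the $V$-norm otherwise. For a tolerance $\zeta>0$ we use

$$
\mathtt{tol}_{sv}=\frac{\zeta}{2\sqrt n},\qquad\mathtt{tol}_p=\frac\zeta{4n}.\tag{5}
$$

**Algorithm 2 (inexact gradient method).** Choose $x_0$, $\kappa>0$, $\delta>0$ and $\vartheta\in(0,1]$. Put

$$
\delta_i=\frac{\delta\,\vartheta^{(i+1)/2}}{2(i+1)^2}.
$$

For $i=0,1,\dots$ do the following.

1. Solve (3) with $x=x_i$. Pass each $\sqrt\tau\,u^j$ to Algorithm 1, using (5) with $\zeta=n^{-1/4}\delta_i$. Let $\ell_i$ be the rank of the output $\widetilde U=\sqrt\tau\,[\tilde u^1,\dots,\tilde u^n]$.
2. Solve (4) with $q=\tilde u$, reconstructing one $\tilde u^j$ at a time.
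3. Set $x_{i+1}=x_i-\kappa\big(\gamma x_i-z^1(\tilde u)\big)$.

Thus $x_{i+1}=x_i-\kappa(\nabla J(x_i)+\xi_i)$ with $\xi_i=z^1(u)-z^1(\tilde u)$. This is the method of [1] with a particular choice of thresholds.

## 4 Analysis for the inexact gradient method

We first bound the iPOD rank by the singular values of $U$, and then prove that these decay. The gradient error and the iteration come next, followed by the lower bound.

### 4.1 iPOD error and rank estimates

**Theorem 1.** *For arbitrary thresholds, $\|\widetilde U\|_{\rm HS}\le\|U\|_{\rm HS}$ and*

$$
\|U-\widetilde U\|_{\rm HS}\le\Big(\sum p_j^2\Big)^{1/2}+\Big(\sum s_j^2\Big)^{1/2},
$$

*where the sums run over the p-truncations and the SV-truncations, respectively. With the thresholds (5),*

$$
\|U-\widetilde U\|_{\rm HS}\le\zeta,\qquad\operatorname{rank}\widetilde U\le\max\Big\{1,\ \#\big\{i:\sigma_i(U)\ge\zeta/(4\sqrt n)\big\}\Big\}.
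$$

*Proof.* Let $\hat c_j=\Pi c_j$ at a p-truncation and $\hat c_j=c_j$ otherwise. Put $\widehat U^j=[\hat c_1,\dots,\hat c_j]$ and $\widehat U=\widehat U^n$. Then $\|U-\widehat U\|_{\rm HS}^2=\sum p_j^2$ and $\|\widehat U\|_{\rm HS}\le\|U\|_{\rm HS}$.

We claim that $\widetilde U^j=\widehat U^jQ_j$ for an orthogonal projector $Q_j$. This holds for $j=1$. If it holds for $j-1$, then $[\widetilde U^{j-1},\hat c_j]=\widehat U^jQ'$ with $Q'=\operatorname{diag}(Q_{j-1},1)$. A right singular vector $w$ of this matrix with positive singular value lies in the range of $Q'$. Deleting its triplet replaces $Q'$ by the projector $Q'-ww^T$. This proves the claim.

Each deletion lowers the squared norm by $s_j^2$, so

$$
\|\widehat U-\widetilde U\|_{\rm HS}^2=\|\widehat U\|_{\rm HS}^2-\|\widetilde U\|_{\rm HS}^2=\sum s_j^2 .
$$

The norm and error bounds follow.

If the rank rises to $\ell\ge2$ at step $j$, then $\mathtt{tol}_{sv}\le\sigma_\ell(\widehat U^jQ')\le\sigma_\ell(\widehat U)$. By (2) and (5), $\sigma_\ell(U)\ge\mathtt{tol}_{sv}-\sqrt n\,\mathtt{tol}_p=\zeta/(4\sqrt n)$. ∎

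### 4.2 Singular value decay for the discrete forward solution

For sequences indexed by an integer interval, define

$$
\|v\|_2=\Big(\tau\sum\|v^j\|^2\Big)^{1/2},\qquad
\|v\|_Z=\max\Big\{\|v\|_2,\Big(\tau\sum|v^j|_4^4\Big)^{1/4}\Big\},
$$

$$
\|v\|_E=\max\Big\{\|v\|_2,\max_j|v^j|\Big\},\qquad
\|g\|_*=\sup_{\|v\|_E\le1}\tau\sum(g^j,v^j).
$$

None of these norms increases when a sequence is shifted or cut off and the vacated entries are set to zero. By (A1), (A2) and Hölder's inequality,

$$
\begin{gathered}
\|v\|_Z\le\|v\|_E,\qquad\|Av\|_*\le c_a\|v\|_Z,\qquad
\tau\sum|b(u^j,v^j,w^j)|\le2c_b\|u\|_Z\|v\|_Z\|w\|_Z,\\
\|g\|_*\le\min\Big\{\Big(\tau\sum\|g^j\|_{V'}^2\Big)^{1/2},\ \tau\sum|g^j|\Big\}.
\end{gathered}\tag{6}
$$

We also put

$$
m_j(q)=\tau\big(\beta+c_b^2\|q^j\|^2+c_b^4|q^j|_4^4\big).
$$

**Lemma 2.** *Suppose that $m_j(q)\le1/28$ for $1\le j\le N$. Let $\mathcal A^j$ be the operator $v\mapsto Av+B(p^j,v)+B(v,q^j)$, with arbitrary $p^j\in V_h$, or its adjoint. Given $w^0$, the equations $\Delta w^j/\tau+\mathcal A^jw^j=g^j$, $1\le j\le N$, have a unique solution, and*

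$$
\|w\|_E\le2\exp\Big(28\sum_jm_j(q)\Big)\big(|w^0|+\|g\|_*\big).
$$

*Proof.* Write $m_j=m_j(q)$. By (A2) and Young's inequality,

$$
|b(v,q^j,v)|\le c_b|q^j|_4|v|^{1/2}\|v\|^{3/2}+c_b\|q^j\|\,|v|\,\|v\|
\le\tfrac12\|v\|^2+\big(\tfrac{27}4c_b^4|q^j|_4^4+c_b^2\|q^j\|^2\big)|v|^2 .
$$

Hence $\tau(\mathcal A^jv,v)\ge\frac\tau2\|v\|^2-7m_j|v|^2$, so $I+\tau\mathcal A^j$ is invertible. Testing with $2\tau w^j$ and summing gives

$$
|w^k|^2+\tau\sum_{j\le k}\|w^j\|^2\le\Phi_k:=|w^0|^2+2\|g\|_*\|w\|_E+14\sum_{j\le k}m_j|w^j|^2 .
$$

It follows that $\Phi_k\le\Phi_{k-1}/(1-14m_k)\le e^{28m_k}\Phi_{k-1}$. With $\Gamma=\exp(28\sum m_j)\ge1$ we obtain $\|w\|_E^2\le\Gamma(|w^0|^2+2\|g\|_*\|w\|_E)$. Therefore $\|w\|_E\le\sqrt\Gamma\,|w^0|+2\Gamma\|g\|_*$. ∎

If $\beta\tau\le1/28$, each step of (3) is coercive and has a solution by Brouwer's theorem. Lemma 2 with $p=u$ and $q=0$ shows that every solution satisfies

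$$
\|u\|_E\le2e^{28\beta T}\big(|x|+c_f\sqrt T\big).\tag{7}
$$

Fix a solution $u$ and put $\bar m_j=m_j(u)+\tau(\omega+c_b^2c_f^2)$. Call an index interval *short* if the sum of $\bar m_j$ over it is at most $1/28$. Relabel a short interval as $\{1,\dots,N\}$ and define the weighted differences

$$
D_kv^j=\binom{j-1}k\Delta^kv^j\quad(k<j\le N),\qquad D_kv^j=0\quad(j\le k).
$$

They play the role of $t^k\partial_t^kv/k!$. The binomial weight is chosen because it gives an exact product rule.

**Lemma 3 (discrete time analyticity).** *Let $R=\lceil300(7+2c_a)\rceil$. On a short interval, with $S=\max\{\|u\|_Z,c_f\sqrt{N\tau}\}$,*

$$
\|D_ku\|_Z\le SR^k\qquad\text{for all }k\ge0 .
$$

*Proof.* We may assume $S>0$. Shortness gives $c_bS\le1$ and $N\tau\omega\le1$. By (A3), $\|\Delta^kf^j\|_{V'}\le c_fk!(\tau\omega)^k$. Since $\binom{j-1}k\le N^k/k!$, we get $\|D_kf\|_*\le S$ for all $k\ge0$.

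Put $g^j=\Delta u^j/\tau=f^j-Au^j-B(u^j,u^j)$. For $1\le j\le N$ we claim that

$$
\big(D_kB(u,u)\big)^j=\sum_{i=0}^kB\big(D_iu^j,D_{k-i}u^{j-i}\big),\tag{8}
$$

$$
\Delta(D_ku)^j/\tau=D_kg^j+D_{k-1}g^{j-1}\qquad(k\ge1).\tag{9}
$$

All terms vanish if $j\le k$. For $j>k$, identity (8) follows from the discrete Leibniz rule and a binomial identity:

$$
\Delta^kB(u,u)^j=\sum_{i=0}^k\binom kiB(\Delta^iu^j,\Delta^{k-i}u^{j-i}),\qquad
\binom{j-1}k\binom ki=\binom{j-1}i\binom{j-i-1}{k-i}.
$$

Identity (9) follows from Pascal's rule, which gives

$$
\Delta(D_ku)^j=\binom{j-1}k\Delta^{k+1}u^j+\binom{j-2}{k-1}\Delta^ku^{j-1}.
$$

For $k\ge1$, the sequence $w=D_ku$ therefore has $w^0=0$ and solves

$$
\frac{\Delta w^j}\tau+Aw^j+B(u^j,w^j)+B(w^j,D_0u^{j-k})
=D_kf^j-\sum_{i=1}^{k-1}B(D_iu^j,D_{k-i}u^{j-i})+D_{k-1}g^{j-1}.
$$

Apply Lemma 2 with $q^j=D_0u^{j-k}$. Its constant is at most $2e<6$ because the interval is short. Expand $D_{k-1}g$ by (8) and use (6). The numbers $y_k=\|D_ku\|_Z/S$ then satisfy $y_0\le1$ and

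$$
y_k\le6\Big(2+c_ay_{k-1}+2\sum_{i=1}^{k-1}y_iy_{k-i}+2\sum_{i=0}^{k-1}y_iy_{k-1-i}\Big)\qquad(k\ge1).
$$

Since $y_k=0$ for $k\ge N$, the series $Y(s)=\sum_{k\ge1}y_ks^k$ is a polynomial. For $0\le s\le1/2$,

$$
Y\le12Y^2+6s\big(4+c_a(1+Y)+2(1+Y)^2\big).
$$

If $s\le1/R$ and $Y(s)\le1/24$, this gives $Y(s)\le12s(7+2c_a)\le1/25$. As $Y(0)=0$, continuity yields $Y(1/R)\le1/25$. Hence $y_k\le R^k$. ∎

**Theorem 4.** *Let $u$ be any solution of (3), let $\mathcal E\ge\|u\|_E+c_f\sqrt T$, and put*

$$
K=1+28\big((\beta+\omega)T+c_b^2\mathcal E^2+c_b^4\mathcal E^4\big).
$$

*For each integer $k\ge1$ there is a sequence $y$ in $V_h$ with*

$$
\dim\operatorname{span}\{y^1,\dots,y^n\}\le9RKk(1+\log n),\qquad\|u-y\|_2\le\sqrt K\,\mathcal E\,2^{-k}.
$$

*Consequently, Algorithm 1 with the thresholds (5), run in either norm, satisfies*

$$
\operatorname{rank}\widetilde U\le9RK(1+\log n)\Big\lceil\log_2\Big(2+\frac{4\max\{1,C_P\}\sqrt{Kn}\,\mathcal E}{\zeta}\Big)\Big\rceil.\tag{10}
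$$

*Proof.* Starting from index 1, take the longest short interval, which may be empty. Set the next index aside and repeat. An interval together with the index set aside after it has total weight greater than $1/28$. Since $1+28\sum_j\bar m_j\le K$, there are at most $K$ intervals and at most $K$ indices set aside. At these indices put $y^j=u^j$.

Consider one short interval $\{1,\dots,N\}$. Put $y^j=u^j$ for $j\le4Rk$. Starting from $a=4Rk$, cover the rest by consecutive blocks $\{a+1,\dots,a+d\}$ with $d=\lfloor a/(4R)\rfloor$, cutting off the last block at $N$. Each full block multiplies $a$ by at least $1+1/(8R)$. Hence there are at most $1+9R\log n$ blocks.

On a block let $y^j=P(j)$, where $P$ is the $V_h$-valued polynomial of degree less than $k$ that interpolates $u$ at $a-k+1,\dots,a$. Summing $\Delta^k(u-P)=\Delta^ku$ a total of $k$ times gives

$$
u^j-P(j)=\sum_{i=a+1}^j\binom{j-i+k-1}{k-1}\Delta^ku^i .
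$$

The convolution kernel has sum at most $\binom{d+k-1}k$. For $i>a$ we have $\|\Delta^ku^i\|\le\binom ak^{-1}\|D_ku^i\|$. Since $d$ and $k$ are at most $a/(4R)$,

$$
\binom{d+k-1}k\binom ak^{-1}\le\Big(\frac{d+k-1}a\Big)^k\le(2R)^{-k}.
$$

Young's convolution inequality gives $\|u-y\|_2\le(2R)^{-k}\|D_ku\|_2$ on each block. The blocks are disjoint, so by Lemma 3 the error on the short interval is at most $2^{-k}S\le2^{-k}\mathcal E$. Summing squares over the intervals proves the error bound.

An interval and the index after it contribute at most $4Rk+k(1+9R\log n)+1\le9Rk(1+\log n)$ to the dimension.

For (10), take $k$ equal to the ceiling in that formula. By (2), all singular values of $U$ with index above $9RKk(1+\log n)$ are smaller than $\zeta/(4\sqrt n)$. Now apply Theorem 1. ∎

**Remark 1.** For the NSE we have $\beta=0$, so Theorem 4 and (7) require neither a time-step restriction nor uniqueness of the discrete solution. The initial value enters only through its $L^2$ norm, and $K$ grows polynomially in $1/\nu$.

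### 4.3 Gradient error analysis

Fix $\rho>0$ and assume $\beta\tau\le1/28$. By (7) we can fix one number $\mathcal E$, as in Theorem 4, for all solutions with $|x|\le\rho$. Call a sequence $q$ *admissible* if $\|q\|_Z\le\mathcal E+1$ and $m_j(q)\le1/28$ for all $j$.

**Theorem 5.** *There are constants $C$, $C_g$ and $\delta_*\in(0,1]$, depending only on the data and $\rho$, with the following properties.*

*(i) For admissible $q$ and $q'$, equation (4) is uniquely solvable, and*
$$\|z(q)\|_E\le C,\qquad\|z(q)-z(q')\|_E\le C\|q-q'\|_Z .$$

*(ii) Let $u$ solve (3) with $|x|\le\rho$ and*
$$m_j(u)\le1/500\qquad(1\le j\le n).\tag{11}$$
*If $\|U-\widetilde U\|_{\rm HS}\le n^{-1/4}\delta$ with $\delta\le\delta_*$, then $z(\tilde u)$ is well defined and $|z^1(u)-z^1(\tilde u)|\le C_g\delta$. If $B\ne0$, then $\tilde u$ is also admissible.*

*Proof.* (i) For admissible $q$, the sum $\sum_jm_j(q)$ is bounded in terms of the data and $\rho$. The right side of (4) has $\|\cdot\|_*$-norm at most $\sqrt T\,(c_o+C_P(\mathcal E+1))$. Lemma 2 with time reversed gives solvability and the first bound.

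The difference $z(q)-z(q')$ solves the adjoint equation with coefficient $q'$ and right side

$$
-\mathcal C^{j*}\mathcal C^j(q^j-q'^j)-B'(q^j-q'^j)^*z^j(q).\tag{12}
$$

By (6), its norm is at most $(C_P\sqrt T+4c_b\|z(q)\|_Z)\|q-q'\|_Z$. Lemma 2 gives the second bound.

(ii) Put $e=u-\tilde u$. If $B=0$, the adjoint operator does not depend on $q$, and (12) has norm at most $\tau\sum|e^j|\le\sqrt T\,\delta$. Lemma 2 gives the claim.

If $B\ne0$, then $\|e\|_2\le n^{-1/4}\delta$ and $|e^j|^2\le C_P^2\|e\|_2^2/\tau$. Hence

$$
\tau\sum|e^j|_4^4\le\max_j|e^j|^2\,\|e\|_2^2\le C_P^2\delta^4/T,
$$

so $\|e\|_Z\le C\delta$. Moreover,

$$
m_j(\tilde u)\le8\big(m_j(u)+c_b^2\|e\|_Z^2+c_b^4\|e\|_Z^4\big).
$$

Since $8/500<1/28$, the sequence $\tilde u$ is admissible for small $\delta_*$, and (i) applies. ∎

The energy bound (7) alone does not give (11), however small $\tau$ is. The next lemma provides a convex set on which (11) holds and which the iteration will not leave.

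**Lemma 6.** *Let $B\ne0$ and $\rho,M_0>0$. There are $\eta>0$, $M\ge M_0$ and $\tau_0>0$, depending only on the data, $\rho$ and $M_0$, such that the following holds for $\tau\le\tau_0$. Define*

$$
\mathcal N=\{v+e:\ \|v\|\le M,\ |e|<\eta\},\qquad\mathcal K=\{x\in\mathcal N:\ |x|<\rho\}.
$$

*(i) Every solution of (3) with $x\in\mathcal K$ satisfies (11).*

*(ii) $z^1(q)/\gamma\in\mathcal N$ for every admissible $q$.*

The proof is in Appendix A. If $B=0$, we put $\mathcal N=V_h$ and require only $\beta\tau\le1/500$. Both conclusions are then immediate, the second for every $q$.

The set $\mathcal K$ is open and convex. Let $u,u'$ be solutions with initial values $x,x'\in\mathcal K$. Their difference $w$ satisfies

$$
\Delta w^j/\tau+Aw^j+B(u^j,w^j)+B(w^j,u'^j)=0 .
$$

Lemma 2 gives $\|u-u'\|_E\le C|x-x'|$, so the solution is unique. Lemma 2 also shows that the linearized steps are invertible, so $J$ is smooth on $\mathcal K$ by the implicit function theorem. By Theorem 5(i),

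$$
|\nabla J(x)-\nabla J(x')|\le L|x-x'|\qquad(x,x'\in\mathcal K)\tag{13}
$$

holds with some $L\ge\gamma$ that depends only on the data and $\rho$.

### 4.4 Convergence and memory of the inexact gradient method

Assume $\|x_0\|\le M_0$. If $B=0$, it suffices that $|x_0|\le M_0$. By (7), the objective value of any solution starting from $x_0$ is at most a constant $\bar J$ that depends only on the data and $M_0$. Put $\rho=1+\sqrt{2(\bar J+1)/\gamma}$, take $\mathcal K$ as above, and let $J^\star=\inf_{\mathcal K}J$. Then $x_0\in\mathcal K$.

**Theorem 7.** *Assume (A1)–(A4). There are positive constants $\tau_0,\delta_*,C_g,C_\ell$, depending only on the data and $M_0$, with the following property. Let $\tau\le\tau_0$, $0<\delta\le\delta_*$ and $0<\kappa\le1/L$, where $L\ge\gamma$ is any constant satisfying (13). Then Algorithm 2 is well defined, its iterates remain in $\mathcal K$, and the following statements hold.*

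*(a) At every iteration,*
$$\ell_i\le C_\ell\,\log n\,\log(n/\delta_i).$$

*(b) Without any convexity assumption,*
$$\sum_{i=0}^\infty|\nabla J(x_i)|^2\le\frac2\kappa\big(J(x_0)-J^\star\big)+C_g^2\delta^2 .$$
*In particular, $\nabla J(x_i)\to0$ and $\min_{i<k}|\nabla J(x_i)|^2=O(1/k)$.*

*(c) If $J$ is convex on $\mathcal K$, or on all of $V_h$, and $x^\star$ is a minimizer there, then for all $k\ge1$*
$$J(x_k)-J(x^\star)\le\frac{\big(|x_0-x^\star|+3\kappa C_g\delta\big)^2}{2\kappa k}.$$

*(d) If $|\nabla J|^2\ge2\mu(J-J^\star)$ on $\mathcal K$ for some $\mu>0$, and $\vartheta\ge1-\mu\kappa$, then*
$$J(x_k)-J^\star\le\vartheta^k\big(J(x_0)-J^\star+\kappa C_g^2\delta^2\big).$$

*Proof.* The $\delta_i$ decrease and $\sum\delta_i\le\delta$. Hence $\sum(i+1)\delta_i^2\le\delta^2$. Decrease the constant $\delta_*$ of Theorem 5 so that $C_g^2\delta_*^2\le2\gamma$.

We show by induction that $x_i\in\mathcal K$ and

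$$
J(x_i)\le J(x_0)+\frac\kappa2C_g^2\sum_{l<i}\delta_l^2 .
$$

Suppose this holds for $i$. Lemma 6(i) and Theorems 1 and 5 show that the step is well defined and that $|\xi_i|\le C_g\delta_i$. Put $g=\nabla J(x_i)$. For $0\le s\le\kappa$, the point

$$
x(s)=x_i-s(g+\xi_i)=(1-s\gamma)x_i+s\gamma\,\frac{z^1(\tilde u)}\gamma
$$

lies in $\mathcal N$, by Lemma 6(ii) and $\kappa\gamma\le1$. As long as $x(s)\in\mathcal K$, inequality (13) and $sL\le1$ give

$$
J(x(s))\le J(x_i)-s(g,g+\xi_i)+\frac s2|g+\xi_i|^2=J(x_i)-\frac s2|g|^2+\frac s2|\xi_i|^2\le\bar J+1 .
$$

Since $J(x)\ge\frac\gamma2|x|^2$, this forces $|x(s)|\le\rho-1$. By continuity, $|x(s)|$ cannot reach $\rho$. Thus $x_{i+1}\in\mathcal K$ and

$$
J(x_{i+1})\le J(x_i)-\frac\kappa2|\nabla J(x_i)|^2+\frac\kappa2C_g^2\delta_i^2 .\tag{14}
$$

This completes the induction.

Statement (a) follows from (10), because $|x_i|\le\rho$ gives the same $\mathcal E$ and $K$ at every iteration. Summing (14) gives (b).

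For (c), put $d_i=J(x_i)-J(x^\star)\ge0$, $r_i=|x_i-x^\star|$ and $e=C_g\delta$. Convexity and (13) give

$$
d_{i+1}\le(\nabla J(x_i),x_{i+1}-x^\star)+\frac1{2\kappa}|x_{i+1}-x_i|^2 .
$$

Substituting $\nabla J(x_i)=(x_i-x_{i+1})/\kappa-\xi_i$, we obtain

$$
r_{i+1}^2+2\kappa d_{i+1}\le r_i^2+2\kappa|\xi_i|\,r_{i+1}.
$$

Hence $r_{i+1}\le r_i+2\kappa|\xi_i|$, so $r_i\le r_0+2\kappa e$ for all $i$. Summation now gives

$$
2\kappa\sum_{i=1}^kd_i\le r_0^2+2\kappa e(r_0+2\kappa e).
$$

By (14),

$$
kd_k\le\sum_{i=1}^kd_i+\frac\kappa2C_g^2\sum_ll\,\delta_l^2\le\sum_{i=1}^kd_i+\frac\kappa2e^2 .
$$

Therefore $2\kappa kd_k\le r_0^2+2\kappa er_0+5\kappa^2e^2\le(r_0+3\kappa e)^2$.

For (d), put $d_i=J(x_i)-J^\star$. Then (14) gives $d_{i+1}\le\vartheta d_i+\frac\kappa2C_g^2\delta_i^2$. Divide by $\vartheta^{i+1}$ and sum, using $\sum_i\vartheta^{-(i+1)}\delta_i^2\le\delta^2$. ∎

**Remark 2.** As $\delta\to0$, the bounds (b)–(d) become the standard guarantees for exact gradient descent.

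Now fix $\delta$ and $\kappa$. Take $\vartheta=1$ in (b) and (c), and a fixed $\vartheta<1$ in (d). In each case $\log(1/\delta_i)=O(\log(1/\varepsilon))$ until the stated bound reaches accuracy $\varepsilon$. The whole run therefore stores $O(\log n\,\log(n/\varepsilon))$ modes.

If $B=0$, then $J$ is $\gamma$-strongly convex and its minimizer lies in $\mathcal K$. Thus (c) holds, (d) holds with $\mu=\gamma$, and the same memory bound suffices to achieve $|x_k-x^\star|\le\varepsilon$.

### 4.5 A lower bound for the memory

Consider the heat equation on $(0,\pi)$ with Dirichlet conditions. Let $V_h$ be spanned by the first $m\ge\sqrt n$ normalized sine functions $\varphi_k$, so that $A\varphi_k=k^2\varphi_k$. Take $B=0$, $f=0$, $T=\gamma=1$, and $\mathcal C^j=I$ with observations measured in the $H$-norm.

**Theorem 8.** *For each $\kappa\in(0,1]$ there is $\varepsilon_0>0$ such that the following holds whenever $\exp(-n^{1/8})\le\varepsilon\le\varepsilon_0$. There are observations with $\tau\sum|\hat u^j|^2\le1$, and corresponding minimizer $x^\star$, such that every run of Algorithm 2, with arbitrary thresholds, satisfies*

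$$
\max\{|x_i-x^\star|,|x_{i+1}-x^\star|\}\le\varepsilon
\quad\Longrightarrow\quad
\ell_i\ge10^{-3}\log\frac1\varepsilon\,\min\Big\{\log n,\ \frac1{20}\log\frac1\varepsilon\Big\}.
$$

The proof is in Appendix B.

**Remark 3.** If also $\varepsilon\le n^{-a}$ for a fixed $a>0$, this bound is at least $c(a)\log n\,\log(n/\varepsilon)$ and matches Remark 2. This range includes solving to the order of the time step.

The proof uses only $\|\widetilde U\|_{\rm HS}\le\|U\|_{\rm HS}$, so it also applies if iPOD is replaced by the offline POD. It concerns gradient steps computed from a low-rank trajectory, and says nothing about other ways of computing the gradient.

## 5 Conclusion

For linear parabolic and two-dimensional Navier–Stokes constraints with time-analytic forcing, the iPOD gradient method retains the guarantees of exact gradient descent with $O(\log n\,\log(n/\varepsilon))$ stored modes. This order is optimal for the method in the range of Remark 3. Outside that range we have not determined the optimal order.

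The analysis assumes exact arithmetic and does not optimize constants. In particular, $\tau_0$ is independent of the mesh but deteriorates quickly as the viscosity decreases. Our rank estimate also uses a p-threshold smaller than the SV-threshold, so it does not cover the equal thresholds used in the experiments of [1].

## Appendix A. Proof of Lemma 6

Constants $C$ depend only on the data and $\rho$. Constants $C_M$ may also depend on $M$. We choose $\eta$ first, then $M$, then $\tau_0$.

*Part (i).* Let $x=v+e\in\mathcal K$ with $\|v\|\le M$ and $|e|<\eta$, and let $u$ be any solution. Put $y^0=e$ and $y^1=u^1-v$. Then $\Delta y^1=\Delta u^1$ and

$$
\Delta y^1/\tau+Ay^1+B(u^1,y^1)+B(y^1,v)=f^1-Av-B(v,v).
$$

The right side has $V'$-norm at most $C_M$, and $m_1(v)\le C_M\tau$. For small $\tau$, Lemma 2 on this single step gives $|y^1|\le6\eta+C_M\sqrt\tau$. Hence $|\Delta u^1|\le7\eta+C_M\sqrt\tau$.

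For $j\ge2$, the increments $w^j=\Delta u^j$ satisfy

$$
\Delta w^j/\tau+Aw^j+B(u^j,w^j)+B(w^j,u^{j-1})=\Delta f^j,\qquad\|\Delta f^j\|_{V'}\le c_f\omega\tau .
$$

Suppose that $m_i(u)\le1/500$ for all $i<j$. The coefficient in the role of $q$ is the *previous* state, so Lemma 2 applies on $\{2,\dots,j\}$. Together with the first step, it gives

$$
|\Delta u^j|\le C\eta+C_M\sqrt\tau,
$$

with constants independent of $j\ge1$. Testing (3) with $\tau u^j$ gives

$$
\tau\|u^j\|^2\le\mathcal E|\Delta u^j|+\tau\beta\mathcal E^2+\sqrt\tau\,c_f\mathcal E .
$$

Consequently,

$$
m_j(u)\le\tau\beta+(c_b^2+c_b^4\mathcal E^2)\,\tau\|u^j\|^2\le C\eta+C_M\sqrt\tau .
$$

Fix $\eta$ with $C\eta\le10^{-3}$. For any $M$, and $\tau$ small in terms of $M$, induction on $j$ proves (11).

*Part (ii).* We select a good time as in the Courant–Lebesgue lemma. Let $z=z(q)$, so $\|z\|_E\le C$ by Theorem 5(i). Fix $0<t_*<t^*\le T$. For small $\tau$,

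$$
\sum_{t_*\le t_j\le t^*}\frac\tau{t_j}\ge\frac12\log\frac{t^*}{t_*}.
$$

Since $\tau\sum\|z^j\|^2\le C$, there is an index $s$ with $t_s\in[t_*,t^*]$ and

$$
t_s\|z^s\|^2\le\theta:=C/\log(t^*/t_*).
$$

Put $v=z^s$, so that $\|v\|^2\le\theta/t_*$. As a constant sequence on $\{1,\dots,s-1\}$, it satisfies $\|v\|_Z\le\theta^{1/2}+C\theta^{1/4}$.

The sequence $z^j-v$ vanishes at $j=s$. For $j<s$ it solves (4) with the additional source $-A^*v-B'(q^j)^*v$. On this interval, (6) bounds the additional source by $C\|v\|_Z$ and the original source by $C\sqrt{t^*}$. Lemma 2 gives

$$
|z^1-v|\le C\big(\sqrt{t^*}+\theta^{1/2}+\theta^{1/4}\big),
$$

which is trivially true if $s=1$. Choose $t^*$ and then $t_*$ so that the right side is less than $\gamma\eta$. With $M=\max\{M_0,\gamma^{-1}\sqrt{\theta/t_*}\}$ we have $z^1/\gamma\in\mathcal N$. Finally choose $\tau_0$ to meet the finitely many smallness conditions above. ∎

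## Appendix B. Proof of Theorem 8

Put

$$
\Lambda=\log(1/\varepsilon),\qquad\Theta=\min\{n,\varepsilon^{-1/20}\},\qquad\alpha=100/\Lambda,\qquad N=\lfloor\Lambda\log\Theta/500\rfloor .
$$

We take $\varepsilon_0$ small throughout. Then $\Lambda\le\Theta^{1/8}$, both numbers are large, and $N\ge10^{-3}\Lambda\log\Theta$. It suffices to prove $\ell_i\ge N$.

*Step 1: a trajectory with $N$ large singular values.* For $1\le l\le N$ let

$$
k_l=\lceil\Theta^{1/4}e^{l\alpha}\rceil,\qquad\lambda_l=k_l^2,\qquad r_l=\frac1{1+\tau\lambda_l},\qquad s_l=\frac{\lambda_l}{1+\tau\lambda_l/2}.
$$

Then $\sqrt\Theta\le\lambda_l\le\Theta\le1/\tau$ and $\log(k_{l+1}/k_l)\ge\alpha-\Theta^{-1/4}\ge3\alpha/4$. In particular, the $k_l$ are distinct and $N\le\sqrt\Theta$. Since $d\log s/d\log\lambda\ge2/3$ for $\tau\lambda\le1$, we have $\log(s_{l+1}/s_l)\ge\alpha$.

Let $x^\star=\Theta^{-1}\sum_l\varphi_{k_l}$, and let $U^\star$ be its data matrix. The nonzero rows of $U^\star$ have Gram matrix $\Theta^{-2}(G-G')$, where

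$$
G_{lp}=\tau\sum_{j\ge1}(r_lr_p)^j=\frac1{\lambda_l+\lambda_p+\tau\lambda_l\lambda_p},\qquad G'_{lp}=(r_lr_p)^nG_{lp}.
$$

Direct calculation gives $G_{lp}=\sqrt{G_{ll}G_{pp}}\;W_{lp}$ with $W_{lp}=2\sqrt{s_ls_p}/(s_l+s_p)$, and $1/(3\Theta)\le G_{ll}\le1$. The matrix $W$ is positive definite, and Cauchy's determinant formula gives

$$
(W^{-1})_{ll}=\prod_{p\ne l}\Big(\frac{s_l+s_p}{s_l-s_p}\Big)^2\le\prod_{d\ge1}\coth^4\frac{d\alpha}2
\le\exp\Big(\frac4\alpha\int_0^\infty\log\coth\frac t2\,dt\Big)=e^{\pi^2/\alpha}\le\varepsilon^{-1/10}.
$$

Taking the trace, we obtain $\lambda_{\min}(W)\ge\varepsilon^{1/10}/N$. Hence $\lambda_{\min}(G)\ge\varepsilon^{1/10}/(3\Theta^{3/2})$.

Since $\tau\lambda_l\le1$, we have $r_l^n\le2^{-\lambda_l}$. The spectral norm of $G'$ is therefore at most $\sqrt\Theta\,4^{-\sqrt\Theta}$. As $\Lambda\le\Theta^{1/8}$, this is at most a quarter of the preceding lower bound. Thus

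$$
\sigma_N(U^\star)^2\ge\tfrac14\varepsilon^{1/10}\Theta^{-7/2}\ge\tfrac14\varepsilon^{11/40}\ge\varepsilon^{1/2}.\tag{15}
$$

*Step 2: the observations.* Let $\mathcal S$ map $x$ to its trajectory, with trajectories normed by $(\tau\sum|u^j|^2)^{1/2}$. Its operator norm is at most 1. Each $\varphi_{k_l}$ is an eigenvector of $\mathcal S^*\mathcal S$ with eigenvalue $(1-r_l^{2n})G_{ll}\ge1/(4\Theta)$. Put

$$
\hat u=\mathcal S\big(x^\star+(\mathcal S^*\mathcal S)^{-1}x^\star\big).
$$

Since $|x^\star|\le\Theta^{-3/4}$, the norm of $\hat u$ is at most $(1+2\sqrt\Theta)\Theta^{-3/4}\le1$. Also $\nabla J(x)=(I+\mathcal S^*\mathcal S)(x-x^\star)$, so $x^\star$ is the minimizer.

*Step 3: an accurate step needs an accurate trajectory.* Suppose that $x_i$ and $x_{i+1}$ are within $\varepsilon$ of $x^\star$. Then $|x_i|\le1$ and

$$
|\xi_i|\le|x_{i+1}-x_i|/\kappa+|\nabla J(x_i)|\le4\varepsilon/\kappa .
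$$

Let $U$ and $\widetilde U$ be the matrices of iteration $i$. We have $\xi_i=\mathcal S^*(\tilde u-u)$ and $u=\mathcal Sx_i$. Since $\|\widetilde U\|_{\rm HS}\le\|U\|_{\rm HS}$ by Theorem 1,

$$
-(\xi_i,x_i)=(U-\widetilde U,U)_{\rm HS}
=\tfrac12\big(\|U-\widetilde U\|_{\rm HS}^2+\|U\|_{\rm HS}^2-\|\widetilde U\|_{\rm HS}^2\big)\ge\tfrac12\|U-\widetilde U\|_{\rm HS}^2 .
$$

Therefore $\|U^\star-\widetilde U\|_{\rm HS}\le\varepsilon+\sqrt{8\varepsilon/\kappa}<\varepsilon^{1/4}$. By (2) and (15), $\sigma_N(\widetilde U)>0$, so $\ell_i\ge N$. ∎
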